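# The multipliers of the nonsmooth maximum principle: universality and undecidability for convex piecewise linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which sets of multipliers the nonsmooth maximum principle can produce in convex problems with autonomous linear dynamics, an $\ell^1$ running cost, rational data and horizon $[0,1]$. For the zero process, the initial costates allowed by the Euler form and by the usual form of the adjoint equation are nested compact convex sets. Up to the addition of zero coordinates, a nested pair of nonempty compact convex sets occurs if and only if each is cut out by a recursively enumerable family of rational half-spaces. Consequently there is a single such problem, with one rational parameter, for which no algorithm decides whether the zero process satisfies either form of the principle, or whether it is optimal. Fixed-time reachability for linear systems with polyhedral state and control constraints is undecidable as well.

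**Keywords:** optimal control, nonsmooth maximum principle, Euler adjoint equation, undecidability, continuous linear programming.

## 1. Introduction

### The two forms of the principle

The maximum principle is meant to replace a comparison with all competing processes by a test that can be carried out along one of them. We ask whether, for nonsmooth data, that test can in fact be carried out.

We need only the case of free endpoints. Consider the minimization of

$$\ell(x(0),x(1))+\int_0^1 L(x(t),u(t))\,dt$$

over the processes $(x,u)$ with $x'=f(x,u)$ and $u\in U$ a.e. Here $U$ is compact and $\ell,L,f$ are Lipschitz. Set $H(x,p,u):=\langle p,f(x,u)\rangle-L(x,u)$. The symbols $\partial_L$, $\partial_C$ and $N^C$ stand for the limiting subdifferential, the generalized gradient and the Clarke normal cone. Given a process $(x_*,u_*)$ and an absolutely continuous arc $p$, the relevant conditions are the following, the last three being required almost everywhere:

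$$(p(0),-p(1))\in\partial_L\ell(x_*(0),x_*(1)),\tag*{[T]}$$

$$-p'(t)\in\partial_C H(\cdot,p(t),u_*(t))(x_*(t)),\tag*{[A]}$$

$$(-p'(t),0)\in\partial_C H(\cdot,p(t),\cdot)(x_*(t),u_*(t))-\{0\}\times N_U^C(u_*(t)),\tag*{[EA]}$$

$$H(x_*(t),p(t),u)\le H(x_*(t),p(t),u_*(t))\quad\forall u\in U.\tag*{[W]}$$

**Theorem 1** *(Clarke, 1976; de Pinho and Vinter, 1995; Clarke and de Pinho, 2009) If $(x_*,u_*)$ is optimal, then some arc satisfies [T], [A], [W], and some arc satisfies [T], [EA], [W].*

The cost multiplier equals 1 because the endpoints are free. Our proofs use only the necessity of [T] and [EA], which is due to de Pinho and Vinter.

Clarke and de Pinho (2009) stress that the Euler form [EA] is sufficient for optimality in convex problems. They also treat an example with running cost $|x-u|$, in which [EA] says more than [A] and reduces the problem to a phase-plane calculation. This raises two questions. How far apart can the two forms be? And when the principle characterizes optimality, does it give a way of deciding it? We answer both for linear systems with costs of that type.

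### Polyhedral problems

We write $|\cdot|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm. Inequalities and positive parts of vectors are taken componentwise, and $\mathbf 1$ is a vector of ones.

**Definition 1** A **polyhedral problem** is given by rational matrices $A,B,C,D$ and a vector $c\in\mathbb Q^n$. For $\theta\in\mathbb R^n$, the problem $(P_\theta)$ is to minimize

$$\langle c,x(1)\rangle-\langle\theta,x(0)\rangle+\int_0^1\|Cx(t)+Du(t)\|_1\,dt$$

subject to

$$x'(t)=Ax(t)+Bu(t),\qquad u(t)\in[0,1]^m\quad\text{a.e.}$$

The process to be tested is always the **zero process** $(x_*,u_*)\equiv(0,0)$. Let $\Lambda_E$ be the set of $\theta$ for which it admits an arc satisfying [T], [EA], [W]. Define $\Lambda_A$ in the same way, with [A] in place of [EA]. Since [T] gives $\theta=-p(0)$, these are, up to sign, the sets of initial costates allowed by the two forms.

**Definition 2** A compact convex set $K\subset\mathbb R^d$ is **effective** if some algorithm lists pairs $(a^j,b^j)\in\mathbb Z^d\times\mathbb Z$, $j=0,1,\dots$, such that

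$$K=\{\theta:\langle a^j,\theta\rangle\le b^j\ \ \forall j\}.$$

Rational polytopes and the Euclidean unit ball are effective. So is $[0,\lambda]$ whenever $\lambda\ge0$ is the limit of a computable decreasing sequence of rationals, even if $\lambda$ itself cannot be computed.

### A description of all multiplier sets

Our main result says that inclusion and effectivity are the only restrictions.

**Theorem 2** *For every polyhedral problem, $\Lambda_E$ and $\Lambda_A$ are effective compact convex sets, and $\Lambda_E\subset\Lambda_A$.*

*Conversely, let $K_1\subset K_2\subset\mathbb R^d$ be nonempty effective compact convex sets. Then there is a polyhedral problem, in some dimension $n\ge d$ and with $A^2=0$, for which*

$$\Lambda_E=K_1\times\{0\},\qquad \Lambda_A=K_2\times\{0\}.$$

*If $K_1=K_2$, one may take $D=0$.*

**Theorem 3** *There exist a polyhedral problem, with $A^2=0$ and $D=0$, and a number $\lambda_*\in(0,1)$ such that the following are equivalent for $\theta=(\lambda,0,\dots,0)$:*

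1. *the zero process solves $(P_\theta)$;*
2. *it admits an arc satisfying [T], [A], [W];*
3. *it admits an arc satisfying [T], [EA], [W];*
4. *$0\le\lambda\le\lambda_*$.*

*No algorithm decides these statements for rational $\lambda$. Moreover, suppose that an algorithm, which need not always halt, accepts only rationals $\lambda$ for which they hold. Then there is $\bar\lambda<\lambda_*$ such that it accepts no rational in $(\bar\lambda,\lambda_*]$.*

Refining the principle cannot remove this obstacle. Any necessary condition that implies statement 2 or 3 is equivalent to statement 1 in this family, and is therefore undecidable too.

Nonsmoothness in the state is essential here. If $C=0$ and $A$ is nilpotent, the only candidate for $p$ is an explicit polynomial, and Tarski's decision procedure applies.

The theorems concern exact optimality and exact multipliers. They do not preclude the approximation of optimal costs. We do not estimate the dimension $n$, and we make no claim that the examples survive perturbation of the matrices.

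### Earlier work

For nonconvex piecewise affine functions of finitely many variables, testing stationarity is decidable but hard (Tian and So, 2025). Undecidability is familiar for piecewise linear and hybrid dynamics; see Siegelmann and Sontag (1995) and the survey of Blondel and Tsitsiklis (2000). Asarin and Maler (1998) compress infinitely many steps of such dynamics into a finite time. In those constructions the system branches through its nonlinear dynamics. In ours both the processes and the costates form convex sets.

For linear systems in discrete time and with unbounded horizon, Fijalkow et al. (2019) prove reachability undecidable for certain nonconvex control sets, and give hardness results for convex ones. Dantam and Pouly (2021) obtain decidability and hardness results in continuous time without state constraints. Weiss (2008) solves separated continuous linear programs in finitely many steps, under a nondegeneracy assumption. We know of no earlier undecidability theorem for convex problems with constant rational coefficients on a fixed time interval.

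The proof uses several known ideas. Linear programs can evaluate circuits (Dobkin, Lipton and Reiss, 1979), and heavy discounting can make prescribed dynamics optimal in a convex problem (Boldrin and Montrucchio, 1986). Step C below combines these ideas with linear programming duality. The clock of Step D is related to Fuller's chattering arcs (see Zelikin and Borisov, 1994) and to the accumulating boundary contacts of Robbins (1980). The form of Theorem 2 was suggested by recursion-theoretic characterizations such as that of Hochman and Meyerovitch (2010).

Section 2 proves Theorem 2. Section 3 derives Theorem 3 and a consequence for state-constrained linear systems.

## 2. Proof of Theorem 2

**A.** We begin by writing the multiplier conditions as a control system. Consider

$$q'=A^{\top}q+C^{\top}w,\qquad q(0)=c,\qquad |w(t)|\le1\ \text{ a.e.},\tag{1}$$

together with one of the constraints

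$$B^{\top}q(t)+D^{\top}w(t)\ge0\quad\text{a.e.},\tag{2}$$

$$B^{\top}q(t)+D^{\top}\tilde w(t)\ge0\ \text{ for some }|\tilde w(t)|\le1,\quad\text{a.e.}\tag{3}$$

**Lemma 1** *$\Lambda_E$ is the set of endpoints $q(1)$ of the solutions of (1), (2), and $\Lambda_A$ is the corresponding set for (1), (3). The zero process solves $(P_\theta)$ if and only if $\theta\in\Lambda_E$.*

*Proof.* At the origin, the generalized gradient of $H$ in $(x,u)$ is

$$\{(A^{\top}p-C^{\top}w,\ B^{\top}p-D^{\top}w):|w|\le1\},$$

and $N^C_U(0)=(-\infty,0]^m$. By measurable selection, [EA] therefore means that

$$-p'=A^{\top}p-C^{\top}w,\qquad B^{\top}p-D^{\top}w\le0\tag{4}$$

for some measurable $w$ with $|w|\le1$.

Condition [A] is the first relation in (4). Since $H$ is concave in $u$, condition [W] is the second relation, with a possibly different $w$. Condition [T] reads $p(0)=-\theta$, $p(1)=-c$. Setting $q(t):=-p(1-t)$ gives the first assertion.

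Optimality implies $\theta\in\Lambda_E$ by Theorem 1. Conversely, (4) gives, along any process,

$$\frac{d}{dt}\langle p,x\rangle=\langle w,Cx+Du\rangle+\langle B^{\top}p-D^{\top}w,u\rangle\le\|Cx+Du\|_1.$$

Integrating and using [T], we find that the cost is nonnegative. ∎

It follows that $\Lambda_E\subset\Lambda_A$ and that both sets are bounded. Let $J(\alpha,u)$ be the cost in $(P_0)$ of the process with control $u$ and $x(0)=\alpha$. Lemma 1 gives

$$\Lambda_E=\{\theta:\langle\theta,\alpha\rangle\le J(\alpha,u)\ \ \forall\alpha,u\}.\tag{5}$$

Hence $\Lambda_E$ is compact and convex.

The function $J$ is continuous for the $L^1$ norm on controls. In (5) we may thus restrict to rational $\alpha$ and to step controls with rational nodes and values. For these, $J(\alpha,u)$ can be computed to any accuracy. We can therefore list all rational pairs $(\alpha,b)$ such that $b>J(\alpha,u)$ for some such $u$. Clearing denominators shows that $\Lambda_E$ is effective.

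By (3), $\Lambda_A$ is the set $\Lambda_E$ of the polyhedral problem with running cost $\|Cx\|_1+\|Du\|_1$. This proves the first part of Theorem 2.

**B.** In Steps B to E we fix one nonempty effective set $K\subset\mathbb R^d$ and realize $K\times\{0\}$ as the endpoint set of (1), (2), with $D=0$. We first describe $K$ by a machine.

A *counter machine* has finitely many labels $j$ and a vector $\nu$ of nonnegative integer counters. To each label are attached a counter index $\iota(j)$, an integer vector $\delta_j$ and two labels $j',j''$. The configuration $(j,\nu)$ is followed by $(j',\nu+\delta_j)$ if the counter $\iota(j)$ is zero, and by $(j'',\nu+\delta_j)$ otherwise. Increments, decrements of positive counters and zero tests are special cases. Programs made of these instructions compute every recursive function (Minsky, 1967).

Reserve $2d+2$ counters, and regard their differences in pairs as a vector $(a(\nu),b(\nu))\in\mathbb Z^d\times\mathbb Z$. This vector is linear in $\nu$, and any of its components can be raised or lowered by incrementing a counter. Choose an integer $R$ with $|\theta|\le R$ on $K$. Starting from $\nu=0$, let the machine do the following for $l=0,1,2,\dots$:

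- compute the pair $(a^l,b^l)$ of Definition 2 in auxiliary counters;
- raise $b$ until $b\ge\max\{b^l,\ R(\|a\|_1+\|a^l\|_1)\}$;
- move each component of $a$ monotonically to that of $a^l$;
- lower $b$ to $b^l$.

At every moment the inequality $\langle a,\theta\rangle\le b$ is valid on $K$, and each defining inequality of $K$ eventually appears. Denoting the run by $(j_k,\nu_k)_{k\ge0}$, we obtain

$$K=\{\theta:\langle a(\nu_k),\theta\rangle-b(\nu_k)\le0\ \ \forall k\}.\tag{6}$$

Next we encode a configuration as $\xi=(s,\nu,z)$. Here $s$ is the unit vector $e_j$ of the current label, and $z_j:=(s_j-\nu_{\iota(j)})_+$ for each label $j$. Thus $z_j=1$ when $j$ is the current label and its counter is zero, and $z_j=0$ otherwise. The next configuration is

$$\tilde s=\sum_j\big(z_je_{j'}+(s_j-z_j)e_{j''}\big),\qquad \tilde\nu=\nu+\sum_js_j\delta_j,\qquad \tilde z_j=(\tilde s_j-\tilde\nu_{\iota(j)})_+.$$

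Along the run, $\tilde s$ and $\tilde\nu$ equal their positive parts. The encoded run $(\bar\xi_k)$ therefore satisfies

$$\bar\xi_{k+1}=(W\bar\xi_k)_+\tag{7}$$

for an integer matrix $W$. Note that $|\bar\xi_k|$ grows at most linearly in $k$.

**C.** We now enforce the nonlinear recursion (7) by linear inequalities. Fix a rational $\rho>0$ such that $|\rho W^{\top}y|\le|y|/4$ for all $y$. Consider vectors $\xi_k,y_k$ and scalars $g_k$ subject to

$$\xi_0=\bar\xi_0,\qquad g_0=\langle y_0,W\bar\xi_0\rangle,\tag{8}$$

and, for all $k\ge0$,

$$\begin{aligned}
&\xi_{k+1}\ge0, &&\xi_{k+1}\ge W\xi_k,\\
&0\le y_k\le2\cdot\mathbf 1, &&y_k\le\mathbf 1+\rho W^{\top}y_{k+1},\\
&g_k\ge0, &&\rho g_{k+1}=g_k-\langle\mathbf 1,\xi_{k+1}\rangle.
\end{aligned}\tag{9}$$

These relations are linear, since $\bar\xi_0$ is a fixed vector. They express primal feasibility, dual feasibility and the absence of a duality gap for a discounted linear program.

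**Lemma 2** *Every solution of (8), (9) has $\xi_k=\bar\xi_k$ for all $k$. There is a solution that grows at most linearly.*

*Proof.* Put $\pi_k:=\mathbf 1+\rho W^{\top}y_{k+1}$ and $m_k:=\langle y_k,W\xi_k\rangle$. For arbitrary sequences we have the identity

$$\sigma_k:=\langle\pi_k-y_k,\xi_{k+1}\rangle+\langle y_k,\xi_{k+1}-W\xi_k\rangle=\langle\mathbf 1,\xi_{k+1}\rangle+\rho m_{k+1}-m_k.\tag{10}$$

Assume (8) and (9). Then $\sigma_k\ge0$, and

$$\sum_{k<l}\rho^k\langle\mathbf 1,\xi_{k+1}\rangle=g_0-\rho^lg_l\le m_0.$$

The terms of this sum are nonnegative, so $\rho^l\xi_l\to0$. Since $(y_l)$ is bounded, $\rho^lm_l\to0$ as well. Multiplying (10) by $\rho^k$ and summing gives

$$0\le\sum_{k<l}\rho^k\sigma_k\le\rho^lm_l\longrightarrow0.$$

Hence every $\sigma_k$ vanishes.

The vectors $\pi_k-y_k$ and $y_k$ are nonnegative, and their sum is at least $\frac12\mathbf 1$. In each component, therefore, one of the nonnegative vectors $\xi_{k+1}$ and $\xi_{k+1}-W\xi_k$ vanishes. This says that $\xi_{k+1}=(W\xi_k)_+$, which proves the first assertion.

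For existence, take $\xi_k=\bar\xi_k$. Let $E_k$ be the diagonal matrix with entry 1 where $W\bar\xi_k$ is positive, and 0 elsewhere. The map

$$(y_k)\longmapsto\big(E_k(\mathbf 1+\rho W^{\top}y_{k+1})\big)$$

is a contraction, for the supremum norm, of the set of sequences with components in $[0,2]$. Its fixed point satisfies the second line of (9), and gives $\sigma_k=0$ and $m_k\ge0$. By (10), the choice $g_k:=m_k$ satisfies the remaining relations. ∎

**Lemma 3** *There exist rational matrices $G,M,N$, a rational vector $\gamma$ and a constant $\Gamma_0$ such that the system*

$$Gv_0\ge\gamma,\qquad Mv_k+Nv_{k+1}\ge0\quad(k\ge0)\tag{11}$$

*has the following properties, where $\Pi$ is the projection on the first $d$ coordinates.*

*(a) Every solution has $\Pi v_0\in K$.*

*(b) For each $\theta\in K$ there is a solution with $\Pi v_0=\theta$ and $|v_k|\le\Gamma_02^k$.*

*Proof.* For each label $j$ set $h_j(\theta):=\langle a(\delta_j),\theta\rangle-b(\delta_j)$. Choose an integer $\beta$ with $2|h_j|\le\beta$ on $K$ for all $j$. Adjoin to (8), (9) variables $\theta_k\in\mathbb R^d$ and $r_k\in\mathbb R$, with $r_0=0$ and

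$$\theta_{k+1}=\theta_k,\qquad r_k\le0,\qquad r_{k+1}-r_k\ge h_j(\theta_k)-\beta(1-s_{k,j})\quad\forall j.\tag{12}$$

Here $s_k$ is the first block of $\xi_k$.

By Lemma 2, $s_k=e_{j_k}$. Taking $j=j_k$ in (12) and summing gives

$$0\ge r_k\ge\langle a(\nu_k),\theta_0\rangle-b(\nu_k).$$

Thus $\theta_0\in K$ by (6).

Conversely, let $\theta\in K$. Then $\theta_k:=\theta$ and $r_k:=\langle a(\nu_k),\theta\rangle-b(\nu_k)$ satisfy (12), by the choice of $\beta$. Together with Lemma 2, this gives a solution that grows at most linearly, uniformly for $\theta\in K$.

Finally, add a coordinate that equals 1 at $k=0$ and is required to stay constant. Use it to make (9) and (12) homogeneous. Collecting all the variables in $v_k$, with $\theta_k$ first, gives (11). ∎

**D.** To fit the infinitely many steps of (11) into $[0,1]$ we need a clock, and the clock must itself be defined by convex constraints with constant coefficients.

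All our systems will consist of double integrators. They have finitely many *positions*, with rational initial positions and velocities. The vector of accelerations is a rational linear function of a control $w$ with $|w|\le1$. The constraints are finitely many homogeneous rational linear inequalities in the positions and velocities. If $q$ collects the positions and velocities, such a system has the form (1), (2), with $A^2=0$ and $D=0$. By continuity its constraints hold for every $t$.

We write

$$\tau:=1-t,\qquad t_k:=1-2^{-k},\qquad I_k:=[t_k,t_{k+1}]\quad(k\ge0).$$

For rational $T\in(0,1]$, consider a scalar position $S$ with

$$|S''|\le1,\qquad S(0)=T^2/2,\qquad S'(0)=-T,\qquad S\ge0,\qquad S'\le0.$$

These conditions give $-S'\ge(T-t)_+$ and $\int_0^1(-S')\,dt\le T^2/2$. Their only solution is therefore

$$-S'=(T-t)_+,\qquad S=\tfrac12(T-t)_+^2.$$

We call this a *ramp*. By including finitely many ramps, we may use in our constraints the function $\tau^2$, as well as any continuous piecewise affine function of $t$ that has finitely many rational nodes, takes rational values there, and vanishes at $t=1$.

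The clock is a pair of positions $Z=X+iY$, subject to

$$\begin{gathered}
Z''\in Q:=\operatorname{co}\{i^k(2-26i):k=0,1,2,3\},\\
Z(0)=3-i,\qquad Z'(0)=-6+10i,\qquad |X|\le3\tau^2,\qquad |Y|\le3\tau^2.
\end{gathered}\tag{13}$$

This is of the permitted type, because $Q$ is the image of $[-1,1]^2$ under multiplication by $-12-14i$. For $j$ modulo 4, define the *gates*

$$\varphi_j:=\frac\tau2+\frac1{68}\operatorname{Re}\big((4+i)\,i^{-j}Z'\big).$$

**Lemma 4** *System (13) has exactly one solution, and $Z(1)=Z'(1)=0$. The gates satisfy $0\le\varphi_j\le\tau$, and*

$$\varphi_k=0,\qquad\varphi_{k+2}=\tau\qquad\text{on }I_k.\tag{14}$$

*Proof.* The imaginary part attains its minimum $-26$ over $Q$ only at $2-26i$. Thus any solution has

$$Y(\tfrac12)=4+\int_0^{1/2}(\tfrac12-t)\,Y''(t)\,dt\ge\tfrac34.$$

The constraint requires $Y(\frac12)\le\frac34$. Hence $Z''=2-26i$ a.e. on $I_0$, and on that interval

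$$X=3-6t+t^2,\qquad Y=-1+10t-13t^2.\tag{15}$$

These formulas give $Z(\frac12)=\frac i4Z(0)$ and $Z'(\frac12)=\frac i2Z'(0)$. Both $Q$ and the constraint square are invariant under multiplication by $i$. It follows that $t\mapsto-4iZ(\frac{1+t}2)$ also solves (13). By induction,

$$Z(t_k+2^{-k}t)=(i/4)^kZ(t),\qquad t\in I_0.\tag{16}$$

This proves uniqueness.

Conversely, (15) and (16) define a $C^1$ function with Lipschitz derivative, with $Z''\in Q$ a.e. and $Z(1)=Z'(1)=0$. By (16) it suffices to check the constraints on $I_0$. There $X>0$, and

$$3\tau^2-X=2t^2,\qquad3\tau^2-Y=4(1-2t)^2,\qquad3\tau^2+Y=2+4t-10t^2>0.$$

Finally, on $I_0$ we have $(4+i)Z'=-34\tau+34i(1-3t)$, so that

$$(\varphi_0,\varphi_1,\varphi_2,\varphi_3)=(0,\ 1-2t,\ \tau,\ t).$$

By (16), $\varphi_j(t_k+2^{-k}t)=2^{-k}\varphi_{j-k}(t)$ for $t\in I_0$. The assertions about the gates follow. ∎

**E.** We now use the clock to run (11). Introduce four vector positions $P_0,\dots,P_3$, indexed modulo 4 and of the same dimension as $v_k$. We call them a *bank of registers*. Introduce also an output position $O\in\mathbb R^d$. All of these start at rest at the origin, and their accelerations are bounded by 1 in norm.

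We use the piecewise affine functions

$$\kappa:=(t_4-t)_+,\qquad\mu:=\min\{(t-t_4)_+,\tau\},\qquad\chi:=\min\{1,64\tau\},$$

$$\eta_0:=(t_6-t)_+,\qquad\eta_1=\eta_2=\eta_3:=0.$$

For a rational $\varepsilon>0$, to be chosen below, impose

$$|P_j|\le\tau,\qquad|P_j'|\le\varphi_j,\tag{17}$$

$$MP_{j-1}+8NP_j\ge-(\varphi_{j-1}+\varphi_j+\eta_j)\mathbf 1,\tag{18}$$

$$GP_0-\varepsilon\chi\gamma\ge-(\kappa+\mu)\mathbf 1,\tag{19}$$

$$|O'|\le\kappa,\tag{20}$$

$$|O'-\Pi P_0'|\le\mu.\tag{21}$$

**Lemma 5** *For all sufficiently small $\varepsilon$, the possible values of $O(1)$ form the set $\varepsilon K$. All other positions, and all velocities, vanish at $t=1$.*

*Proof.* The last assertion follows from Step D, (17) and (20).

Take any solution. By (14) and (17), $P_k$ is constant on $I_k$. Denote its value there by $\hat v_k$. For $k\ge5$ and $j\equiv k$, the right side of (18) vanishes at $t_k$. Hence

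$$M\hat v_{k-1}+8N\hat v_k\ge0\qquad(k\ge5).$$

At $t_4$, condition (19) gives $G\hat v_4\ge\varepsilon\gamma$. Thus $v_k:=8^k\hat v_{k+4}/\varepsilon$ solves (11).

By (21), $O=\Pi P_0$ on $[0,t_4]$. By (20), $O$ is constant after $t_4$. Lemma 3(a) now gives

$$O(1)=\Pi\hat v_4=\varepsilon\Pi v_0\in\varepsilon K.$$

Conversely, let $\theta\in K$, and take $(v_k)$ as in Lemma 3(b). Set

$$\hat v_k:=\varepsilon8^{4-k}v_{k-4}\quad(k\ge4),\qquad\hat v_k:=0\quad(k\le3).$$

Treat intervals of negative index as empty. Let $P_k$ equal $\hat v_k$ on $I_{k-1}\cup I_k\cup I_{k+1}$. On $I_{k+2}$, move it from rest at $\hat v_k$ to rest at $\hat v_{k+4}$, using a constant acceleration on the first half of the interval and the opposite one on the second half. Put $P_j(1)=0$. Let $O=\Pi P_0$ on $[0,t_4]$, and $O=\varepsilon\theta$ afterwards.

We have $|\hat v_k|\le256\,\varepsilon\Gamma_04^{-k}$. On $I_l$ the registers involve only those $\hat v_k$ with $|k-l|\le2$. The length of $I_l$ is $2^{-l-1}$, and $\tau\ge2^{-l-1}$ there. Consequently

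$$|P_j|\le\Gamma\varepsilon\tau,\qquad|P_j'|\le\Gamma\varepsilon\tau,\qquad|P_j''|\le\Gamma\varepsilon,\tag{22}$$

with $\Gamma$ independent of $\varepsilon$ and $\theta$. Since $\chi\le64\tau$, we may enlarge $\Gamma$ so that the left sides of (18) and (19) also have norm at most $\Gamma\varepsilon\tau$. Choose $\varepsilon\le1/(64\Gamma)$. The acceleration bounds then hold, and we check the other constraints in turn.

*Condition (17).* The register $P_j$ moves only where $\varphi_j=\tau$, so (22) suffices.

*Condition (18).* Let $k\equiv j$. On $I_{k-1}\cup I_k$ the left side equals $M\hat v_{k-1}+8N\hat v_k$. This is zero for $k\le3$ and nonnegative for $k\ge5$. For $k=4$ we have $\eta_0\ge1/64$ on these two intervals, which suffices. On $I_{k+1}\cup I_{k+2}$, (14) gives $\varphi_{j-1}+\varphi_j\ge\tau$, which also suffices.

*Condition (19).* On $[t_3,t_6]$ the left side equals $\varepsilon(Gv_0-\gamma)\ge0$. Elsewhere $\kappa+\mu\ge\tau/16$.

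*Condition (20).* The output moves only on $I_2$, where $\kappa\ge1/16$.

*Condition (21).* The left side vanishes on $[0,t_6]$. On $[t_6,1]$ we have $O'=0$ and $\mu=\tau$, so (22) applies.

We have constructed a solution with $O(1)=\varepsilon\theta$. ∎

Take $O/\varepsilon$ as the first $d$ coordinates of $q$. Lemmas 1 and 5 then give a polyhedral problem with $A^2=0$, $D=0$ and

$$\Lambda_E=\Lambda_A=K\times\{0\}.$$

This settles the case $K_1=K_2$.

**F.** It remains to separate the two adjoint equations. Given $K_1\subset K_2$, build one bank of registers for each set. Let the two banks share the ramps, the clock, the output $O$ and a sufficiently small $\varepsilon$. Impose (17)–(19) on both banks, impose (20), and impose (21) on the second bank.

The possible values of $O(1)$ then form $\varepsilon K_2$. Indeed, Lemma 5 applies to the second bank, and the first can be run independently with any point of $K_1$.

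If (21) is imposed on the first bank too, the possible values form $\varepsilon K_1$. They lie in that set by Lemma 5. Conversely, for $\theta\in K_1$ we run both banks with $\theta$. The construction in Step E gives the same function $\Pi P_0$ on $[0,t_4]$ for both, and hence the same output.

We now add this last constraint in a form that is detected only by [EA]. Introduce a further position $S_0$ and a further control component $w_0$, with

$$S_0''=w_0,\qquad S_0(0)=S_0'(0)=0,$$

and impose the state constraint $S_0=0$. For the first bank, require

$$\pm(O'-\Pi P_0')\le(\mu+2w_0)\mathbf 1.\tag{23}$$

These are the only inequalities that involve a control, so they determine the matrix $D$.

In system (1), (2), the constraint $S_0=0$ forces $w_0=0$ a.e. Then (23) is exactly (21) for the first bank. Lemma 1 gives $\Lambda_E=K_1\times\{0\}$.

In system (1), (3), the number $w_0$ in (23) is replaced by an independent $\tilde w_0\in[-1,1]$. Since $|O'|\le1$ and $|P_0'|\le1$, the choice $\tilde w_0=1$ always satisfies (23). Lemma 1 gives $\Lambda_A=K_2\times\{0\}$.

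The proof of Theorem 2 is complete. ∎

## 3. Two examples

The first example proves Theorem 3. Let $\mathcal H\subset\{1,2,\dots\}$ be recursively enumerable but not recursive, for instance the halting set. Following Specker (1949), put

$$\lambda_*:=1-\sum_{j\in\mathcal H}4^{-j}.$$

Enumerating $\mathcal H$ produces rationals that decrease to $\lambda_*$. Hence $[0,\lambda_*]$ is effective. Apply Theorem 2 with $K_1=K_2=[0,\lambda_*]$. By Lemma 1, the four statements of Theorem 3 are equivalent for the resulting problem.

No algorithm computes $\lambda_*$ to arbitrary prescribed accuracy. To see this, suppose that membership in $\mathcal H$ is known for $1,\dots,j-1$. The remaining part of the sum is at least $4^{-j}$ if $j\in\mathcal H$, and at most $4^{-j}/3$ otherwise. Sufficiently accurate values of $\lambda_*$ would therefore decide $\mathcal H$.

Now consider an algorithm that accepts only rationals in $[0,\lambda_*]$. Running it on all rationals in parallel, we can list those it accepts. If their supremum were $\lambda_*$, we would have computable lower and upper bounds converging to $\lambda_*$, which is impossible. Thus all the accepted numbers lie below some $\bar\lambda<\lambda_*$. In particular, no algorithm decides the four statements. This proves Theorem 3. ∎

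The example also bears on the interpretation of costates as sensitivities. Let

$$V(\alpha):=\inf_uJ(\alpha,u)$$

be the optimal cost with prescribed initial state $\alpha$. This function is finite and convex. Since $\Lambda_E$ is nonempty, (5) gives $V(0)=0$ and $\partial V(0)=\Lambda_E$. Therefore

$$V'(0;e_1)=\lambda_*.$$

For $\alpha=0$ an optimal process and the optimal cost are both known exactly, yet the marginal cost of moving the initial state is not computable.

We remark that either form of the principle can be undecidable while the other is trivial. It suffices to apply Theorem 2 to the pairs $[0,\lambda_*]\subset[0,1]$ and $\{0\}\subset[0,\lambda_*]$.

### A second example

The costate system can also be read as a control problem in its own right, with linear data and a state constraint:

$$q'=A^{\top}q+C^{\top}w,\qquad|w|\le1,\qquad B^{\top}q\ge0\ \text{ on }[0,1],\qquad q(0)=c.\tag{24}$$

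Minimizing a linear function of $q(1)$ subject to (24) is a continuous linear program with constant coefficients.

**Theorem 4** *(a) There is a fixed system (24), with rational data and $A^2=0$, for which no algorithm decides whether a given rational point is reachable at time 1.*

*(b) A real number is the minimum of a rational linear function of $q(1)$, over some feasible system (24) with rational data, if and only if it is the limit of a computable nondecreasing sequence of rationals.*

*Proof.* By Lemma 1, the reachable set of (24) is the set $\Lambda_E$ of the corresponding polyhedral problem with $D=0$. Part (a) follows from Theorem 3.

For (b), let $\lambda$ be the limit of such a sequence, and choose a rational $b\ge\lambda$. The interval $[\lambda,b]$ is effective. By Theorem 2, $[\lambda,b]\times\{0\}$ is the reachable set of a system (24). The minimum of its first coordinate is $\lambda$.

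Conversely, the reachable set of a feasible system (24) is nonempty and effective, and it lies in a rational cube. Minimize the given linear function over the part of that cube which satisfies the first $j$ defining inequalities. This finite linear program has a rational value that can be computed from $j$. The values are nondecreasing, and by compactness they converge to the minimum over the reachable set. ∎

In particular, $1-\lambda_*$ is the optimal value of one such problem. For that problem, no numerical method can return approximate values together with guaranteed error bounds that tend to zero.
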